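\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Graph sampling by self-avoiding walk\\ with exact inclusion probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lagged random walk of Zhang (2021) discourages a return to the previous node, and has stationary probabilities proportional to degree plus $r$, where $r$ regulates random jumps. We determine how far such avoidance can be taken. If $r\geq 1$, an explicit walk with the same stationary distribution never repeats a node between two jumps. It works in every simple undirected graph and uses only the neighbour lists of the visited nodes. If $r<1$, this is impossible in general. For $K<N$ node-disjoint runs with inclusion probabilities $K(\text{degree}+r)/(rN)$, in all graphs of order $N$ and degree at most $\Delta$, the exact condition is $r\geq \min(K,\Delta)(N-1)/(N-K)$. It is necessary for every link-tracing design with at most $K$ seeds. For $r\geq 1$, any sum of node and edge values over one run has at most nine times its variance under the Markovian walk with jumps, and it can have variance zero where the latter does not.
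\end{abstract}

\noindent\emph{Key words:} lagged random walk, random jump, sampling without replacement, time reversal, link-tracing, lower bound

\section{Introduction}

Let $G=(U,A)$ be a simple undirected graph with $N\geq 2$ nodes and $R$ edges, adjacency indicators $a_{ij}$ and degrees $d_i$. The sampler holds the list $U$, and learns the neighbours of a node upon visiting it.

The \emph{lagged random walk (LRW)} of Zhang (2021) has parameters $r>0$ and $0\leq w\leq 1$. From node $h$ it \emph{jumps} to a uniformly chosen node with probability $r/(d_h+r)$, and otherwise it \emph{moves} to a neighbour. If the previous node is a neighbour and $d_h\geq 2$, the move back to it has probability $w/(d_h+r)$ and the other neighbours share the rest equally. In the remaining cases all neighbours are equally likely. Setting $w=1$ gives the \emph{targeted random walk (TRW)} of Avrachenkov et al.\ (2010). Zhang (2021, Lemma 1) shows that, whatever $w$, a node and a pair of successive nodes have the stationary probabilities
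\begin{equation}\label{stat}
p_i=\frac{d_i+r}{2R+rN}\qquad\text{and}\qquad p_{ij}=\frac{a_{ij}+r/N}{2R+rN}.
\end{equation}
He finds numerically that small $w$ improves estimation, and raises the problem of stationary distributions under longer lags. We ask how much repetition a longer lag can remove while \eqref{stat} is retained.

Call the nodes visited from one jump up to the next a \emph{run}. We say that a random run is \emph{$r$-balanced} if it starts at a uniform node and moves along each oriented edge $1/(rN)$ times in expectation. Counting arrivals and departures shows that it ends at a uniform node, and that the expected number of visits to $i$ is
\begin{equation}\label{pi}
\pi_i=\frac{d_i+r}{rN}.
\end{equation}
When independent $r$-balanced runs are joined by jumps, the pair $(i,j)$ occurs on average $a_{ij}/(rN)+1/N^2$ times per run, so the resulting walk has the stationary probabilities \eqref{stat}. If a balanced run is always a \emph{path}, i.e.\ its nodes are distinct, then \eqref{pi} is an exact inclusion probability.

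For instance, take the line $1-2-3$ and $r=1$. Giving probability $1/6$ to each of
\[
(1,2),\quad (1,2,3),\quad (2,1),\quad (2,3),\quad (3,2),\quad (3,2,1)
\]
yields a balanced path. The task is to produce such a distribution in an arbitrary graph, most of which is never seen. We obtain three results.
\begin{itemize}
\item A simple rule generates an $r$-balanced run that visits no node more than $\lceil 1/r\rceil$ times, and this bound is best possible. The run is a path if $r\geq 1$ (Theorem~\ref{one}).
\item For $K<N$, the inclusion probabilities $K\pi_i$ can be achieved by $K$ disjoint paths, in all graphs of degree at most $\Delta$, if $r\geq\min(K,\Delta)(N-1)/(N-K)$. For smaller $r$ no link-tracing design with at most $K$ seeds achieves them (Theorem~\ref{many}).
\item For $r\geq 1$, the variance of any sum of node and edge values over one run of our rule is at most nine times that under TRW (Theorem~\ref{var}).
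\end{itemize}

Previously, Lee et al.\ (2012) have used non-backtracking walks for graph sampling. For longer lags, Hermon (2017) finds a stationary measure for the walk that avoids its last $k$ edges, provided it cannot get stuck, and points out the difficulty of the version that avoids nodes. Avena et al.\ (2026) study walks that reweight triangle moves, whose stationary distribution takes a simple form in regular graphs but is not generally proportional to degree. Self-repellent walks (Doshi et al., 2023; Ding and Anantharam, 2026) discourage repetition without excluding it. For multi-wave link-tracing without replacement, inclusion probabilities are approximated under a model (Gile, 2011) or by resampling (Thompson, 2019).

Two older results are closer to ours. Li (1990) proves that every simple graph has a family of $N$ paths in which each edge occurs twice and each node is an end twice. A random member, randomly oriented, is a $1$-balanced path. Thus existence at $r=1$ is known, but Li's construction needs the whole graph. Next, one-wave snowball sampling from a single uniform seed has inclusion probabilities $(d_i+1)/N$, as in multiplicity sampling (Birnbaum and Sirken, 1965). It never leaves the neighbourhood of the seed, and we shall see that its variance can exceed that of TRW by an unbounded factor.

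The sampling method and the lower bound are given in Section~\ref{sampling}, and estimation is treated in Section~\ref{estimation}. Section~\ref{illustration} contains examples and Section~\ref{remarks} some open questions.

\section{Exposure walk sampling}\label{sampling}

The \emph{exposure walk (EW)} is defined in an auxiliary continuous time.
\begin{enumerate}
\item Draw $X_0$ uniformly from $U$. Give every other node $j$ a clock with reading $\xi_j$, independently uniform on $(0,1)$.
\item While $X_t=i$, the clocks of the neighbours of $i$ run down at unit speed. All other clocks stand still.
\item When the clock of $j$ reaches $0$, move from $i$ to $j$. Discard the clock of $j$, and give $i$ a clock with reading $1$.
\item End the run at time $\tau=1/r$, and jump by returning to step 1.
\end{enumerate}
The run is the sequence of nodes visited. An initial reading need only be drawn when the node first appears as a neighbour, so no unobserved part of $G$ is used. Once the clocks are integrated out, the next step depends only on the nodes of the current run, so that the lag reaches back to the last jump. Unlike under LRW, the chance of a jump also depends on this history.

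Thresholds for accumulated exposure are familiar from the epidemic construction of Sellke (1983), where they are exponential. Independent exponential readings would here give a Markovian walk.

\subsection{Stationary distribution}

Let $\mathcal S$ be the set of states $(i,\xi)$, where $i\in U$ and $\xi\in(0,1)^{U\setminus\{i\}}$, with its uniform distribution. Steps 2 and 3 define a deterministic motion, which we may continue indefinitely. Any two arrivals at the same node, counting the start, are at least one time unit apart. Hence there are finitely many moves in bounded time. We disregard the value of $X$ at the instants of the moves.

\begin{lemma}\label{rev}
Fix $t>0$. Almost surely, no two clocks reach $0$ simultaneously during $[0,t]$ and no move occurs at $t$. The state at time $t$ is uniform on $\mathcal S$, and $(X_{t-s})_{0\leq s\leq t}$ has the same distribution as $(X_s)_{0\leq s\leq t}$.
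\end{lemma}

\begin{proof}
Let $\mathcal S_t$ contain the initial states with no tie during $[0,t]$ and no move at $t$. For $z\in\mathcal S_t$ every stay has positive length. Let $\Phi_s(z)$ be the state at time $s$, and let $C(i,\xi)=(i,1-\xi)$.

I. The trajectory $s\mapsto C\Phi_{t-s}(z)$ obeys steps 2 and 3. Indeed, during a stay, the readings $1-\xi_j$ of the neighbours decrease at unit speed in reversed time, and the others are constant. Consider a forward move from $i$ to $j$. Approaching it in reversed time, the walk is at $j$ and $1-\xi_i$ falls to $0$. After passing it, the walk is at $i$ and $1-\xi_j$ starts from $1$. Every other reading lies in $(0,1)$ at that instant, because there is no forward tie, and because a clock set to $1$ at an earlier move has run during the stay following that move. It follows that $\Psi=C\Phi_t$ maps $\mathcal S_t$ to itself and is its own inverse.

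II. The map $\Psi$ preserves volume. Let $\mathcal S_t(v)$ contain the states in $\mathcal S_t$ that produce a given node sequence $v=(v_0,\dots,v_k)$ up to time $t$. The length of the stay at $v_l$, for $l<k$, is the reading of $v_{l+1}$ when that stay begins. The last stay is $t$ minus the others. By induction, every stay length and every reading at the end of a stay is an integer linear combination of the initial readings, plus a constant. The set $\mathcal S_t(v)$ is defined by strict inequalities among these quantities, so it is open. On it, $\Psi$ is affine with an integer matrix. The image is $\mathcal S_t(v_k,\dots,v_0)$, on which $\Psi$ is again affine with an integer matrix. When the sets are non-empty, the two matrices are mutually inverse by I, so their determinants are $\pm1$. Hence $\Psi$, and also $\Phi_t=C\Psi$, is injective and volume-preserving on $\mathcal S_t$.

III. The complement of $\mathcal S_t$ is null. For $z\notin\mathcal S_t$, let $s$ be the time of the first tie, or $s=t$ if there is none in $[0,t]$. Choose a rational $s'\in(0,s)$ later than all moves before $s$. Then $z\in\mathcal S_{s'}$, and $\Phi_{s'}(z)$ has either two equal readings or a reading equal to $t-s'$. Such states form a null set, whose preimage is null by II. There are countably many $s'$.

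Thus both $\Phi_t(z)$ and $\Psi(z)$ are uniform when $z$ is uniform. By I, the walk started from $\Psi(z)$ is the reversed walk.
\end{proof}

\begin{theorem}\label{one}
For every $G$ and $r>0$, a run of EW is $r$-balanced and almost surely visits no node more than $\lceil 1/r\rceil$ times. In particular, if $r\geq 1$, it is a path which contains node $i$ with probability $(d_i+r)/(rN)$ and each oriented edge with probability $1/(rN)$.

Conversely, suppose some node is adjacent to all others. If $N$ is large enough given $r$, every $r$-balanced run visits that node at least $\lceil 1/r\rceil$ times with positive probability. If $r<1$, no $r$-balanced run is almost surely a path in any graph that has such a node or has a node of degree one.
\end{theorem}

\begin{proof}
Let $a_{ij}=1$, and let $n(t)$ be the expected number of moves from $i$ to $j$ by time $t$. By Lemma~\ref{rev}, $n(s+t)=n(s)+n(t)$. Since $n$ is non-decreasing, it is linear. For $t<1$ there is at most one such move. It occurs as the first move with probability
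\[
\frac1N\int_0^t(1-s)^{d_i-1}\,ds=\frac tN+O(t^2).
\]
Two moves by time $t<1$ require two initial readings of at most $t$, which has probability $O(t^2)$ as $t\to0$. Hence $n(t)=t/N$, and the run is $r$-balanced. The arrivals at a node lie in $[0,\tau)$ and are at least one unit apart, so there are at most $\lceil\tau\rceil$ of them.

By \eqref{pi}, a node adjacent to all others receives $(N-1+r)/(rN)$ visits in expectation. This tends to $1/r>\lceil 1/r\rceil-1$, and it exceeds $1$ whenever $r<1$. Finally, a path can leave a node of degree one only if it starts there, which requires $1/(rN)\leq 1/N$.
\end{proof}

Taking expectations at $r=1$ shows that an edge-weighted graph has a path carrying at least the fraction $2/N$ of the total weight. This recovers a theorem of Frieze et al.\ (1992).

\subsection{Successive sampling probabilities}

Higher-order motifs are observed from several successive nodes, whose joint probability is therefore needed. For $t<1$, let
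\[
L_t(j)=\int_0^t a_{X_sj}\,ds\qquad\text{and}\qquad
W_t(j)=\frac{\mathbb I(j\text{ is not visited during }[0,t])}{1-L_t(j)}.
\]
Neither quantity changes when the trajectory on $[0,t]$ is reversed.

\begin{lemma}\label{W}
Let $t<1$. Given $(X_s)_{s\leq t}$, the intensity of a move to $j$ at time $t$ is $a_{X_tj}W_t(j)$. For distinct nodes $i,j,k$, with $E_i$ denoting expectation given $X_0=i$,
\[
E_i\{W_t(j)\}=E_i\{W_t(j)W_t(k)\}=1\qquad\text{and}\qquad E_i\{W_t(j)^2\}\leq\frac1{1-t}.
\]
Moreover, weighting by $W_t(j)$ turns the distribution of the walk from $i$ on $[0,t]$ into that of the walk from $i$ in the graph $G-j$.
\end{lemma}

\begin{proof}
No reset clock expires by time $t$. So the walk from $v_0$ follows the path $(v_0,\dots,v_n)$ up to time $t$, with completed stays $h_0,\dots,h_{n-1}>0$ of sum less than $t$, exactly when the initial readings satisfy
\[
\xi_{v_l}=\sum_{l'<l}a_{v_{l'}v_l}h_{l'}\quad(1\leq l\leq n)
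\qquad\text{and}\qquad \xi_j>L_t(j)\quad\text{for all unvisited }j.
\]
Given the trajectory, the initial readings of the unvisited nodes are thus independent and uniform on $(L_t(j),1)$, which gives the intensity. The equations are triangular in $h$ with unit diagonal, so the trajectory has density
\begin{equation}\label{dens}
\prod_{j\notin\{v_0,\dots,v_n\}}\{1-L_t(j)\}
\end{equation}
with respect to $dh_0\cdots dh_{n-1}$. Multiplying \eqref{dens} by $W_t(j)$ removes the paths through $j$ and cancels the factor of $j$, which leaves the density for $G-j$. Multiplying by $W_t(j)W_t(k)$ leaves the density for $G-j-k$. Both integrate to one. The inequality follows from $W_t(j)^2\leq W_t(j)/(1-t)$.
\end{proof}

\begin{lemma}\label{S3P}
Let $r\geq1$, and let $M=(v_0,\dots,v_{k+1})$ be a path in $G$, where $k\geq1$. A run of EW contains $M$ as successive nodes with probability
\begin{equation}\label{piM}
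\pi_M=\frac1N\int\Big(\tau-\sum_{l=1}^k h_l\Big)\prod_{j\notin M}\Big(1-\sum_{l=1}^k a_{v_lj}h_l\Big)\,dh_1\cdots dh_k,
\end{equation}
where the integral is over positive $h_1,\dots,h_k$ of sum less than $\tau$.
\end{lemma}

\begin{proof}
The sequence $M$ occurs at most once. Integrating the intensity of its last move gives
\[
\pi_M=\int_0^\tau E\big\{\mathbb I(\text{the nodes visited by time $t$ end with }v_0,\dots,v_k)\,W_t(v_{k+1})\big\}\,dt.
\]
By Lemma~\ref{rev}, the event may be replaced by the event that these nodes begin with $v_k,\dots,v_0$. By Lemma~\ref{W}, the expectation is then $1/N$ times the probability that the walk from $v_k$ in $G-v_{k+1}$ makes its first $k$ moves along $v_k,\dots,v_0$ by time $t$. The change of variables leading to \eqref{dens} shows that this probability is the integral of the product in \eqref{piM} over $\sum_l h_l<t$. Integrating over $t$ completes the proof.
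\end{proof}

The probability \eqref{piM} is positive and depends only on the neighbour lists of $v_1,\dots,v_k$. For example, three successive nodes have $\pi_M=1/(Nd_{v_1})$ when $r=1$.

\subsection{Several runs without replacement}

Independent runs may overlap. If $K$ balanced paths could be made disjoint, their union $s$ would be a sample without replacement with
\begin{equation}\label{target}
\Pr(i\in s)=\frac{K(d_i+r)}{rN}\qquad\text{for all }i\in U.
\end{equation}
For the lower bound we allow much more than walks. A \emph{$K$-seed design} is any randomised procedure that selects distinct nodes one at a time and learns about $G$ only through their neighbour lists. At most $K$ of its selections may be nodes that are not adjacent to an earlier selection. It may branch, choose its seeds adaptively and stop by any rule. The sample $s$ consists of all selected nodes.

\begin{theorem}\label{many}
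Let $K,\Delta\in\{1,\dots,N-1\}$, and put
\[
m=\min(K,\Delta)\qquad\text{and}\qquad r^*=m\,\frac{N-1}{N-K}.
\]
There is a $K$-seed design satisfying \eqref{target} in every graph on $U$ with degrees at most $\Delta$ if and only if $r\geq r^*$. In that case it can be chosen to consist of $K$ node-disjoint paths, which start from a simple random sample and traverse each oriented edge with probability $K/(rN)$.
\end{theorem}

\begin{proof}
For sufficiency, let $\alpha=r^*/r\leq1$. The statement about paths implies \eqref{target}, since a selected node is either a start or is entered along exactly one edge. There are two cases.

I. $K\leq\Delta$. Split $U$ uniformly at random into $K$ classes of fixed positive sizes $n_1,\dots,n_K$. In the subgraph induced by each class, perform one run of EW of duration $\alpha$. The runs are disjoint paths, and their starts form a simple random sample by symmetry. By Theorem~\ref{one}, an oriented edge is traversed with probability
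\[
\sum_{l=1}^K\frac{n_l(n_l-1)}{N(N-1)}\cdot\frac{\alpha}{n_l}=\frac{\alpha(N-K)}{N(N-1)}=\frac K{rN}.
\]

II. $K>\Delta$. First select a simple random sample of $K$ nodes. This reveals the bipartite graph of all edges between these nodes and the rest. By K\"onig's edge-colouring theorem, the edges of a bipartite graph with degrees at most $\Delta$ can be split into $\Delta$ matchings, some possibly empty. With probability $\alpha$, choose one of these matchings uniformly and move along all its edges. Otherwise make no move. An oriented edge is traversed with probability
\[
\frac{K(N-K)}{N(N-1)}\cdot\frac\alpha\Delta=\frac K{rN}.
\]

For necessity, fix a node $c$. For $0\leq d\leq m$, let $G_d$ be the random graph in which $c$ is joined to a uniformly chosen set of $d$ other nodes, with no further edges. Follow the design until it selects $c$ or stops. No two nodes other than $c$ are adjacent, so at most $K$ of them are selected during this period. Each gives a binary answer: it is either isolated, or adjacent to $c$ alone.

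Condition on the internal randomness of the design. The procedure during this period is then a binary decision tree of depth at most $K$, which does not depend on $d$. Extend it to depth exactly $K$ by inspecting further nodes of $U\setminus\{c\}$ and ignoring their answers. Whether $c$ is selected is a function of the $K$ answers. Any given answer string with $k$ adjacent nodes has probability $H_d(k)/\binom Kk$, where
\[
H_d(k)=\binom dk\binom{N-1-d}{K-k}\Big/\binom{N-1}K .
\]
Averaging over these strings and over the internal randomness, we obtain numbers $\psi_k\in[0,1]$, not depending on $d$, such that
\begin{equation}\label{tri}
\Pr(c\in s)=\sum_{k=0}^d H_d(k)\,\psi_k\qquad\text{in }G_d,\quad 0\leq d\leq m .
\end{equation}
This system is triangular with $H_d(d)>0$, so its left-hand sides determine $\psi_0,\dots,\psi_m$. (This is the classical completeness of the hypergeometric family.) Since $H_d$ has mean $Kd/(N-1)$, the solution under \eqref{target} is
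\[
\psi_k=\frac KN+\frac{k(N-1)}{rN}.
\]
The condition $\psi_m\leq1$ is exactly $r\geq r^*$.
\end{proof}

The lower bound reflects the lack of knowledge of $G$. Suppose $K\geq 2$ and $K(\Delta+1)\leq N$, and that the graph $G_d$ above were known. With probability $K(d+1)/N$, take one run of EW in the star and $K-1$ random isolated nodes. Otherwise take $K$ random isolated nodes. This achieves \eqref{target} for every $r\geq1$, whereas $r^*$ can be arbitrarily large.

The proof also shows that one run at $r=1$ is maximal. Consider any $1$-seed design whose inclusion probabilities, over all graphs on $U$, are a function of degree alone. The empty graph gives $\psi_0\leq1/N$, and then \eqref{tri} bounds that function by $(d+1)/N$.

\section{Estimation}\label{estimation}

We first give estimators of graph totals, and then compare the variance under EW with those under TRW and LRW. Except in Lemma~\ref{lag}, we assume $r\geq1$.

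\subsection{Graph totals}

Let $\theta=\sum_{\kappa\in\Omega}y_\kappa$ be a total over motif occurrences. We use incidence weights as in Zhang (2021). Suppose each $\kappa$ has a non-empty set $F_\kappa$ of paths, with weights $w_{M\kappa}$ summing to one, such that following any $M\in F_\kappa$ reveals $\kappa$, $y_\kappa$ and $w_{M\kappa}$. Single nodes count as paths. Perform $K$ independent runs, and let $\delta_M$ indicate that $M$ occurs in at least one of them. Then
\begin{equation}\label{HT}
\hat\theta=\sum_{\kappa\in\Omega}\sum_{M\in F_\kappa}\frac{\delta_M}{1-(1-\pi_M)^K}\,w_{M\kappa}\,y_\kappa
\end{equation}
is unbiased, where $\pi_M$ is given by Theorem~\ref{one} or Lemma~\ref{S3P}. No burn-in and no estimate of $R$ are needed, as is usual with regenerative methods (Avrachenkov et al., 2016). Self-avoidance supplies in addition the exact probability that $M$ occurs at all, so that only distinct observations enter \eqref{HT}.

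Zhang (2021) also asks for an estimator in prediction form. For totals over nodes, edges or triangles, one is obtained by the ordered-sample device of Raj (1956). Perform each run in the subgraph induced by the nodes not yet visited, so that the entire walk, including its jumps, is without replacement. An unvisited node or an unobserved edge lies in this subgraph. An unobserved triangle has one or three edges there, and moving along any of them reveals it. We can therefore apply \eqref{HT}, with one run in the subgraph, to the part of $\theta$ that is unobserved before run $k$. Let $\hat\theta_k$ be this estimate plus the part already observed, with $\hat\theta_k=\theta$ if no node remains. Its expectation given the earlier runs is $\theta$. The $\hat\theta_k$ are thus unbiased and uncorrelated. For fixed $K\geq2$, their mean $\bar\theta$ has the unbiased variance estimator $\sum_k(\hat\theta_k-\bar\theta)^2/\{K(K-1)\}$. This does not conflict with Theorem~\ref{many}, as the probabilities used are conditional on the earlier runs.

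\subsection{Variance}

Write $\|Z\|=\{E(Z^2)\}^{1/2}$. Given numbers $g_{ij}$ on the oriented edges, let
\[
Q=\frac1N\sum_{i,j}a_{ij}g_{ij}^2\qquad\text{and}\qquad
Z_t=\sum_{\text{moves }i\to j\text{ by time }t}g_{ij}-\int_0^t\sum_j a_{X_sj}\,g_{X_sj}\,ds .
\]
For the Markovian walk with unit rate on every edge, $Z_t$ would be a martingale with $\|Z_t\|^2=tQ$. Under EW it is not generally a martingale, but time reversal controls the difference.

\begin{lemma}\label{Z}
Under EW with $\tau\leq1$, we have $\|Z_\tau\|\leq2\sqrt{\tau Q}$.
\end{lemma}

\begin{proof}
Let $\ell=\tau/2\leq1/2$, and write $Z_\ell=J_\ell+\int_0^\ell D_t\,dt$, where
\[
D_t=\sum_j a_{X_tj}\,g_{X_tj}\{W_t(j)-1\}.
\]
By Lemma~\ref{W}, $J$ is the sum over the moves minus its compensator, and the intensities are at most $2$ on $[0,\ell]$. Hence
\[
\|J_\ell\|^2=\int_0^\ell E\Big\{\sum_j a_{X_tj}\,g_{X_tj}^2W_t(j)\Big\}\,dt .
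\]
By Lemma~\ref{rev}, the pair $(X_t,W_t)$ has the same distribution as $(X_0,W_t)$. By Lemma~\ref{W}, given $X_0=i$, the variables $W_t(j)$ for $j\neq i$ are uncorrelated, with mean $1$ and variance at most $t/(1-t)$. Therefore
\[
\|J_\ell\|^2=\ell Q\qquad\text{and}\qquad\|D_t\|^2\leq\frac t{1-t}\,Q .
\]
The function $\sqrt{t/(1-t)}$ is increasing, and its mean over $[0,1/2]$ is $\pi/2-1<2-\sqrt2$. Its integral over $[0,\ell]$ is thus at most $(2-\sqrt2)\ell\leq(\sqrt2-1)\sqrt\ell$. Minkowski's inequality gives $\|Z_\ell\|\leq\sqrt{2\ell Q}=\sqrt{\tau Q}$. By Lemma~\ref{rev}, $Z_\tau-Z_\ell$ has the same distribution as $Z_\ell$, and the result follows.
\end{proof}

For real functions $f$ on the nodes and $e$ on the oriented edges, associate with a run $(v_0,\dots,v_k)$ the sum
\[
S=\sum_{l=0}^k f(v_l)+\sum_{l=1}^k e(v_{l-1},v_l).
\]
This covers the single-run estimators of node, edge and triangle totals that are based on visited nodes and traversed edges. The expectation of $S$ is the same for all $r$-balanced runs.

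\begin{theorem}\label{var}
For every $G$, $f$, $e$ and $r\geq1$, the variances of $S$ over one run satisfy
\[
V_{\rm EW}(S)\leq9\,V_{\rm TRW}(S).
\]
No rule generating $1$-balanced paths satisfies this inequality for all $G,f,e$ with a constant smaller than $3$.
\end{theorem}

\begin{proof}
Let $u_i$ be the expectation of $S$ over a TRW run started at $i$. Put $b_i=u_i-f(i)$ and $g_{ij}=e(i,j)+u_j-b_i$. Conditioning on the first step gives $(d_i+r)b_i=\sum_ja_{ij}\{e(i,j)+u_j\}$, that is,
\begin{equation}\label{gb}
\sum_ja_{ij}g_{ij}=rb_i .
\end{equation}
For any run, telescoping gives
\begin{equation}\label{tel}
S=u_{v_0}+\sum_{l=1}^kg_{v_{l-1}v_l}-b_{v_k}.
\end{equation}
Let $\bar u$ and $\gamma^2$ be the mean and variance of $u$ at a uniform node, and let $\beta^2=\sum_ib_i^2/N$.

Under TRW, a step from $i$ adds $g_{ij}$ to \eqref{tel} with probability $a_{ij}/(d_i+r)$, or adds $-b_i$ and ends the run with probability $r/(d_i+r)$. By \eqref{gb} these increments are martingale differences. They are bounded, and the run length has a geometric tail. Since a TRW run is $r$-balanced,
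\[
V_{\rm TRW}(S)=\gamma^2+\tau Q+\beta^2 .
\]
Under EW, \eqref{gb} and \eqref{tel} give
\[
S-\bar u=(u_{X_0}-\bar u)+Z_\tau+\frac1\tau\int_0^\tau b_{X_t}\,dt-b_{X_\tau}.
\]
Each $X_t$ is uniform. By Lemma~\ref{Z} and the Cauchy--Schwarz inequality,
\[
\|S-\bar u\|\leq\gamma+2\sqrt{\tau Q}+2\beta\leq3\,(\gamma^2+\tau Q+\beta^2)^{1/2}.
\]

For the last statement, let $G$ be a single edge, with $r=1$, $f=0$ and $e(1,2)=-e(2,1)=1$. A balanced path must make exactly one move, so $S$ has variance $1$. A TRW run makes an odd number of moves with probability $1/3$, so $V_{\rm TRW}(S)=1/3$.
\end{proof}

To extend the comparison to all $w$, we bound what can be gained by LRW. Let $f$ be a node function with $\sum_ip_if(i)=0$. Let $\sigma_w^2$ be the limit of $n^{-1}V\{\sum_{t=1}^nf(Y_t)\}$, where $Y_1,Y_2,\dots$ is a stationary LRW with parameters $(r,w)$.

\begin{lemma}\label{lag}
For every $r>0$ and $0\leq w\leq1$, we have $\sigma_w^2\geq\sigma_1^2\,r/(r+4)$.
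\end{lemma}

\begin{proof}
Let $P$ be the transition operator of the irreducible chain of successive pairs under LRW. Let $\phi$ solve the Poisson equation $\phi(i,h)-P\phi(i,h)=f(h)$. With norms taken under the symmetric distribution $p_{ih}$ of \eqref{stat}, the martingale decomposition gives $\sigma_w^2=\|\phi\|^2-\|P\phi\|^2$.

Let $\bar\phi(h)=\sum_jp_{hj}\phi(h,j)/p_h$, and let $m_h$ be the mean of $\phi(h,j)$ over the neighbours $j$ of $h$. The definition of LRW gives $P\phi(i,h)=\bar\phi(h)-\chi(h,i)$, where
\[
\chi(h,i)=\frac{(1-w)d_h}{(d_h-1)(d_h+r)}\,a_{hi}\{\phi(h,i)-m_h\}
\]
if $d_h\geq2$, and $\chi(h,i)=0$ otherwise. Given $h$, all neighbours are equally likely under $p$, so $\chi(h,\cdot)$ has conditional mean zero. Let $B^2=\|\phi\|^2-\|\bar\phi\|^2$, with $B\geq 0$, be the expected conditional variance of $\phi(h,j)$ given $h$. The fraction in $\chi$ is at most $c=2/(2+r)$, and $m_h$ minimises the sum of squares over the neighbours. Hence
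\[
\|\chi\|\leq cB\qquad\text{and}\qquad\sigma_w^2=B^2-\|\chi\|^2 .
\]
Now let $Y_t$ be a stationary TRW, which is a reversible Markov chain. The Poisson equation reads
\[
f(Y_{t+1})=\{\phi(Y_t,Y_{t+1})-\bar\phi(Y_t)\}+\{\bar\phi(Y_t)-\bar\phi(Y_{t+1})\}+\chi(Y_{t+1},Y_t).
\]
The first terms are martingale differences of norm $B$, the second terms telescope, and the third terms are martingale differences in reversed time. Thus $\sigma_1\leq B+\|\chi\|$, and
\[
\sigma_w^2\geq\frac{1-c}{1+c}\,(B+\|\chi\|)^2\geq\frac r{r+4}\,\sigma_1^2 .\qedhere
\]
\end{proof}

\begin{corollary}
For $r\geq1$, the asymptotic variance of the average of any node function along EW, with independent runs, is at most $9(1+4/r)$ times that along LRW with the same $r$ and any $w$.
\end{corollary}

\begin{proof}
Centre the function under \eqref{stat}, so that $E(S)=0$. Both EW and TRW consist of independent runs, and their asymptotic variances are $V(S)$ divided by the common mean number of nodes in a run. Apply Theorem~\ref{var} and Lemma~\ref{lag}.
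\end{proof}

By linearisation, the same bound holds for the generalised ratio estimator of a population mean $\mu$, for which $f(i)=(y_i-\mu)/(d_i+r)$.

\section{Illustration}\label{illustration}

\subsection{Estimation of a mean}

Let $r=1$ and let $G$ be $d$-regular. Let $y$ have mean $0$ and variance $1$ over $U$, and let it be an eigenvector of the graph Laplacian with eigenvalue $\lambda$. The sum $S$ of $y_i/(d+1)$ over the visits is unbiased for the mean under one TRW run, one EW run, or one-wave snowball sampling from one seed. The expected number of visits is $d+1$ in each case.

Under TRW we have $u=y/(1+\lambda)$, so that
\[
V_{\rm TRW}(S)=\sum_i\pi_if(i)\{2u_i-f(i)\}=\frac2{1+\lambda}-\frac1{d+1}.
\]
Under snowball sampling, $S$ is $1-\lambda/(d+1)$ times the value at the seed.

First, let $G$ consist of disjoint cliques of size $d+1\geq2$, with $y$ summing to zero in each, so that $\lambda=d+1$. A run of EW visits its whole clique, because every unvisited member is exposed continuously. Next, let $G$ be an $n\times n$ array, $n\geq 2$, in which two nodes are adjacent if they share a row or a column. Let $y$ depend only on the row, so that $d=2n-2$ and $\lambda=n$. Table~\ref{tab} gives the variances.

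\begin{table}[ht]
\centering
\caption{Variance of $S$ from one seed, $r=1$}\label{tab}
\medskip
\begin{tabular}{lccc}\toprule
Graph & TRW & Snowball & EW\\ \midrule
Cliques & $\dfrac d{(d+1)(d+2)}$ & $0$ & $0$\\[12pt]
Array & $\dfrac{3(n-1)}{(n+1)(2n-1)}$ & $\Big(\dfrac{n-1}{2n-1}\Big)^2$ & $\leq\dfrac{27(n-1)}{(n+1)(2n-1)}$\\[8pt] \bottomrule
\end{tabular}
\end{table}

In the cliques EW has no sampling error, whereas by Lemma~\ref{lag} no choice of $w$ reduces the asymptotic variance below one fifth of that under TRW. In the array, snowball sampling has the same node inclusion probabilities as EW, but its variance tends to $1/4$ while that of EW is $O(1/n)$.

\subsection{Number of disjoint runs}

Zhang (2021) uses $N=100$ and $r=0.1$, $1$ or $6$ in his simulations. At $r=0.1$, a run of EW visits each node at most ten times. At $r=1$ it is a path, but two seeds cannot achieve \eqref{target} in all graphs. At $r=6$, with no degree bound available, the condition of Theorem~\ref{many} is $K\leq rN/(N-1+r)=600/105$. Five disjoint runs can therefore achieve \eqref{target} with $K=5$, and no design can achieve it with $K=6$.

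\section{Some remarks on future research}\label{remarks}

The best constant in Theorem~\ref{var} lies between $3$ and $9$. The example giving $3$ uses a sum that changes sign when the run is reversed. We do not know whether the constant is $1$ for sums of node values, in which case EW would never be less efficient than TRW for them.

The variance bound concerns independent runs with $r\geq1$, and sums over nodes and edges. We have not proved one for $r<1$, for longer sampling sequences, or for the disjoint runs of Theorem~\ref{many}.

The lower bound in Theorem~\ref{many} uses a fixed cap on the number of seeds. It does not cover designs in which only the expected number of seeds is limited, and the threshold may be lower for those.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avena, L., Bet, G., Schroeder, L. and Stegehuis, C. (2026). node2vec or triangle-biased random walks: stationarity, regularity \& recurrence. arXiv:2604.13681.

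Avrachenkov, K., Ribeiro, B. and Sreedharan, J.K. (2016). Inference in OSNs via lightweight partial crawls. \emph{Proceedings of ACM SIGMETRICS}.

Avrachenkov, K., Ribeiro, B. and Towsley, D. (2010). Improving random walk estimation accuracy with uniform restarts. \emph{Algorithms and Models for the Web-Graph}, 98--109.

Birnbaum, Z.W. and Sirken, M.G. (1965). \emph{Design of Sample Surveys to Estimate the Prevalence of Rare Diseases: Three Unbiased Estimates}. Vital and Health Statistics, Ser.~2, No.~11.

Ding, Q. and Anantharam, V. (2026). True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

Doshi, V., Hu, J. and Eun, D.Y. (2023). Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. \emph{Proceedings of ICML}.

Frieze, A., McDiarmid, C. and Reed, B. (1992). On a conjecture of Bondy and Fan. \emph{Ars Combinatoria}, 33, 329--336.

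Gile, K.J. (2011). Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. \emph{Journal of the American Statistical Association}, 106, 135--146.

Hermon, J. (2017). Reversibility of the non-backtracking random walk. arXiv:1707.01601.

Lee, C.-H., Xu, X. and Eun, D.Y. (2012). Beyond random walk and Metropolis-Hastings samplers: why you should not backtrack for unbiased graph sampling. arXiv:1204.4140.

Li, H. (1990). Perfect path double covers in every simple graph. \emph{Journal of Graph Theory}, 14, 645--650.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association}, 51, 269--284.

Sellke, T. (1983). On the asymptotic distribution of the size of a stochastic epidemic. \emph{Journal of Applied Probability}, 20, 390--394.

Thompson, S.K. (2019). Design-adherent estimators for network surveys. arXiv:1909.05018.

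Zhang, L.-C. (2021). Graph sampling by lagged random walk. arXiv preprint, October 2021.

\endgroup
\end{document}
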